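\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hmain}{h^{\mathrm{main}}}
\newcommand{\hres}{h^{\mathrm{res}}}

\title{The Exact Capacity of Linear Associative Memories\\ with Optimal Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear associative memory stores facts in one weight matrix and retrieves them by argmax decoding. With Gaussian embeddings, storing $N$ facts takes $(2+o(1))N\log N$ weights. We determine the capacity under the best possible embeddings, chosen before the facts are known. For real weights the sharp threshold is $2N$. Explicit embeddings store every permutation at this size, and a converse based on the upper bound theorem for polytopes shows that no embeddings do better. For $b$-bit weights with $b=o(\log N)$, the sharp threshold is $N\log_2N/b$. In particular, a matrix of zeros and ones can hold one bit of factual information per entry, which is the information-theoretic limit. The same thresholds hold for the value matrix of a single attention head on a subject--relation recall task. Finally, we show that recall with margin $\gamma$ takes $\Theta(N\log N/\log(1/\gamma))$ weights. Hence any constant number of bits per weight can be learned with a constant number of updates per fact.
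\end{abstract}

\section{Introduction}

A language model that completes ``The capital of Peru is'' with ``Lima'' has stored an association in its weights. Experiments indicate that the amount of such information grows in proportion to model size \cite{allenzhu}. The basic theoretical model for this is the \emph{linear associative memory} \cite{bietti,cabannes}. An input $x$ has an embedding $e_x\in\R^d$, an output $y$ has an embedding $u_y\in\R^d$, and a matrix $W$ answers the query $x$ with $\arg\max_y u_y^\top We_x$. The embeddings belong to the surrounding network and do not depend on the facts, so all of the information must be held by $W$.

Nichani, Lee and Bietti \cite{nlb} proved that with random embeddings, $d^2\gtrsim N\,\mathrm{polylog}\,N$ weights suffice for $N$ facts, and used such memories to build transformers of near-optimal size. The first question they leave open is whether an optimal, non-random choice of embeddings gives more efficient memories. For Gaussian embeddings the threshold has since been located exactly, at $d^2=2N\log N$ \cite{barnfield,giorlandino}. The logarithm appears because the correct score must exceed the largest of $N$ competing scores. This leaves open how much of the cost is due to the architecture and how much to the embeddings.

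In this work we optimize over all embeddings. Suppose that the facts form a random permutation of $[N]$ and that each weight has $b$ bits. We show that the smallest possible number of weights is
\begin{equation}\label{eq:law}
d^2=(1+o(1))\,N\cdot\max\Big\{2,\ \frac{\log_2N}{b}\Big\}
\end{equation}
whenever $b\ll\log N$ or $b\gg\log N$, including the case of real weights. In the window $b\asymp\log N$, the formula holds up to a constant factor. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:AM} we construct embeddings that attain \eqref{eq:law}. For real weights they improve on Gaussian embeddings by a factor of $\log N$. Since $\log_2N<2\log N$, even a binary matrix with our embeddings stores more facts than any real matrix with Gaussian embeddings.
\item In Section~\ref{sec:task} we transfer the constructions to the factual recall task of \cite{nlb}. One attention head stores the facts for $S$ subjects and $R$ relations in a value matrix with $(2+o(1))SR$ entries.
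\item In Section~\ref{sec:margin} we show that an arbitrarily large constant-factor gain over Gaussian embeddings is available at constant margin, where the perceptron rule finds the weights quickly.
\item In Section~\ref{sec:LB} we prove matching lower bounds. The main one states that under \emph{any} embeddings, a real matrix with $P$ entries recalls at most $P/2+o(N)$ of $N$ random facts.
\end{itemize}

\section{Related Work}

\paragraph{Capacity with random embeddings.}
The threshold $d^2=2N\log N$ was predicted in \cite{barnfield,giorlandino} and proved by Barnfield et al.\ \cite{barnfield}. Rank constraints and recall above the threshold are treated in \cite{giorlandino,leeimanahn}. For MLPs, \cite{dugan,garcia} give constructions with $O(N\log N)$ parameters. Guo et al.\ \cite[Theorem 14]{guo} bound the capacity of linear memories by counting the cells of a hyperplane arrangement. Cell counting gives $d^2\gtrsim N$, but we explain in Section~\ref{sec:LB} why it cannot give the sharp constant. Ravfogel et al.\ \cite{ravfogel} allow the embeddings to depend on the facts. In that setting the embedding table does the storing, whereas ours carries no information about the facts.

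\paragraph{Embedding geometry.}
Every $k$ points of the moment curve in $\R^{2k}$ span a face, as one sees by squaring a polynomial \cite{gale}. Moment curves have been used to realize sign patterns \cite{afr}, sparse multi-label outputs \cite{grivas} and top-$k$ retrieval sets \cite{wang}, and we use the squaring device as well. In those works each query has its own free vector, while here $N\gg d$ queries share one matrix. Trade-offs between margin and dimension for retrieval are studied in \cite{bangachev,wang,weller}. Our converse uses McMullen's upper bound theorem \cite{mcmullen}, the sampling method of Clarkson and Shor \cite{cs}, and a ghost sample in the manner of Vapnik and Chervonenkis \cite{vc}.

\paragraph{Bits per weight.}
The binary matrix memory of Willshaw et al.\ \cite{willshaw} holds $\log2\approx0.69$ bits per entry. Efficiency close to one can be obtained by compressing a sparse matrix and counting the compressed size \cite{knoblauch}; we count every entry. Static data structures store functions in near-optimal space \cite{bloomier,dp}, but their queries use arithmetic over finite fields, which a real bilinear score does not provide. From this literature we borrow the use of small buckets with an overflow area \cite{backyard}. Our overflow area is a Kautz--Singleton code \cite{ks}. In Section~\ref{sec:margin} we instead use the reserved Hebbian block of \cite{barnfield}.

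\section{Associative Memories with Optimal Embeddings}\label{sec:AM}

\paragraph{Setup.}
The facts are given by a function $f^*:[N]\to[M]$. The embeddings $e_x\in\R^{d_e}$ and $u_y\in\R^{d_u}$ are arbitrary, but are chosen before $f^*$. In the square case we write $d=d_e=d_u$. A matrix $W\in\R^{d_u\times d_e}$ \emph{recalls} $x$ if
\[
u_{f^*(x)}^\top We_x>u_y^\top We_x\qquad\text{for all }y\ne f^*(x),
\]
and it \emph{stores} $f^*$ if it recalls every $x$. We call $f^*$ \emph{random} if it is uniform over all functions or, when $M\ge N$, uniform over all injections. Shuffling the output embeddings turns a fixed injection into a uniform one. Our constructions therefore also work for each fixed injection with high probability over the embeddings, as in \cite[Theorem 1]{nlb}. We write $\log$ for the natural logarithm and $\delta_i$ for a standard basis vector.

\subsection{Real Weights}

Put $T=\lceil M/(d_u-1)\rceil$, and label the outputs by distinct pairs $(J(y),t(y))\in[d_u-1]\times[T]$. We call $J(y)$ the \emph{block} of $y$ and $t(y)$ its \emph{position}. Define
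\begin{equation}\label{eq:u}
u_y=\big(2t(y)\,\delta_{J(y)},\ -t(y)^2\big)\in\R^{d_u}.
\end{equation}
Let $A_J=\{x:J(f^*(x))=J\}$ and $g(x)=t(f^*(x))$. A function $h:[N]\to\R$ \emph{represents} block $J$ if
\[
|h(x)-g(x)|<\tfrac12\quad\text{for }x\in A_J,\qquad\qquad h(x)\le0\quad\text{for }x\notin A_J.
\]

\begin{lemma}\label{lem:rows}
If $We_x=(h_1(x),\dots,h_{d_u-1}(x),1)$ for all $x$, and each $h_J$ represents block $J$, then $W$ stores $f^*$.
\end{lemma}
\begin{proof}
The score of the output $(J,t)$ is $2t\,h_J(x)-t^2=h_J(x)^2-(t-h_J(x))^2$. It is negative if $x\notin A_J$. If $x\in A_J$, it is uniquely maximized over $t$ at $t=g(x)$, where it is positive.
\end{proof}

\begin{theorem}\label{thm:real}
Let $e_x=(1,x,\dots,x^{d_e-1})$ and let $u_y$ be given by \eqref{eq:u}. Every $f^*$ with $\max_J|A_J|\le(d_e-1)/2$ is stored by some $W$. In particular, every permutation of $[N]$ can be stored if
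\[
N\le(d_u-1)\Big\lfloor\frac{d_e-1}{2}\Big\rfloor.
\]
\end{theorem}
\begin{proof}
Let $I_J$ be the interpolating polynomial of $g$ on $A_J$, with $I_J=0$ if $A_J$ is empty. For large $L$, the polynomial
\[
h_J(x)=I_J(x)-L\prod_{a\in A_J}(x-a)^2
\]
represents block $J$ and has degree at most $d_e-1$. Put its coefficients in row $J$, take $(1,0,\dots,0)$ as the last row, and apply Lemma~\ref{lem:rows}. For a permutation we have $|A_J|\le T$.
\end{proof}

\paragraph{Remarks.}
Each fact is stored as a peak of a polynomial. The location of the peak identifies the input, and its height identifies the output. Since the height also selects the block, a fact costs only two weights. The embeddings are far from orthogonal: all outputs in a block lie in one plane.

\subsection{Finite-Precision Weights}

The weights in Theorem~\ref{thm:real} have very high precision. We now restrict the entries of $W$ to $\{0,1,\dots,2^b-1\}$, and call such a $W$ a \emph{$b$-bit matrix}. The integer $b\ge1$ may depend on $N$. As in \cite{nlb}, only the bits of $W$ are counted, and scores are computed exactly.

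\begin{assumption}\label{as:shape}
For a fixed $c>0$, we have $N\to\infty$, $d_u\to\infty$, $N^c\le M\le N^{1/c}$ and $d_u\le\min(N,M)^{1-c}$.
\end{assumption}

This covers square memories with $M=N$, as well as rectangular memories and many-to-one facts.

\begin{theorem}\label{thm:bits}
Under Assumption~\ref{as:shape}, let $\kappa=(\log_2M)/b$. There are explicit embeddings with
\[
d_ed_u\le(1+o(1))\big(\max\{2,\kappa\}+C\sqrt\kappa\big)N
\]
for which a random $f^*$ is stored by a $b$-bit matrix with probability $1-O(N^{-2})$. The constant $C$ depends only on $c$.
\end{theorem}

When $b\gg\log N$ we recover $2N$ weights. When $b\ll\log N$ the matrix occupies $(1+o(1))N\log_2M$ bits. Thus the information-theoretic bound of \cite[Theorem 7]{nlb}, which allows an arbitrary decoder, is attained with its exact constant by a linear map followed by an argmax.

\paragraph{Proof Sketch.}
By Lemma~\ref{lem:rows} we may build one row at a time. Divide the inputs into buckets that contain few elements of $A_J$. Give each input a short \emph{color} $\chi_x$ and an \emph{address} $s_x\in\mathbb Z^m$ that identifies it within its bucket. In a typical bucket the elements of $A_J$ have distinct colors, so a polynomial $\theta$ of low degree maps each of their colors to the corresponding address. The function $2\langle\theta(\chi_x),s_x\rangle-\|s_x\|^2$ is linear in the coefficients of $\theta$. Among the inputs of one color, it peaks at the stored input. A second polynomial sets the heights of the peaks, and a third suppresses unused colors.

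An address costs about $\log_2(M/T)$ bits. A height costs $\log_2T$ bits, plus enough precision to resolve the quadratic term. This extra precision is only a $2/m$ fraction of the cost of the address, so the total approaches $\log_2M$ as $m$ grows. Atypical buckets are handled by a small reserve. The full proof is in Appendix~\ref{app:AM}.

\section{Factual Recall with One Attention Head}\label{sec:task}

\paragraph{The Task.}
We use the task of \cite{nlb}. There are $S$ subjects and $R$ relations. The relations have fixed disjoint answer sets $\cA_r$ of size $D$, and the answers $a^*(s,r)\in\cA_r$ are independent and uniform. A prompt contains one subject $s$, one relation $r$ and some noise tokens, and ends with $\mathrm{EOS}$. The correct next token is $a^*(s,r)$.

\paragraph{The Model.}
Each token $z$ has an embedding $\varphi(z)\in\R^d$, and the rows of $X$ are the embeddings of the prompt. A single head outputs
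\[
F(X)=W_{OV}X^\top\mathrm{softmax}\big(XW_{KQ}\varphi(\mathrm{EOS})\big),\qquad W_{OV},W_{KQ}\in\R^{d\times d}.
\]
It \emph{solves} the task if, on every prompt, $a^*(s,r)$ is the unique maximizer of $\varphi(z)^\top F(X)$ over the whole vocabulary. We measure the capacity of the value matrix, so both $\varphi$ and $W_{KQ}$ are chosen before $a^*$.

\begin{theorem}\label{thm:attn}
Fix $c,\varepsilon>0$. Let $S\to\infty$ with $R\le S^{1-c}$ and $S^{1/2+c}\le D\le S$, and put $\kappa=(\log_2D)/b$. There is a constant $C=C(c)$ such that if
\[
d^2\ge(1+\varepsilon)\big(\max\{2,\kappa\}+C\sqrt\kappa\big)SR,
\]
then for a suitable choice of $\varphi$ and $W_{KQ}$, some $b$-bit matrix $W_{OV}$ solves the task with probability $1-o(1)$.
\end{theorem}

\paragraph{Remarks.}
The constructions of \cite{nlb} need a total head dimension of order at least $S$. Theorem~\ref{thm:attn} uses one head of dimension about $\sqrt{2SR}\ll S$. Designed embeddings make the noise tokens easy to discard, so the substance of the result is the storage rate. The proof stacks one rectangular memory per relation and is given in Appendix~\ref{app:task}.

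\section{Margins and Learnability}\label{sec:margin}

The constructions above separate scores by very small relative amounts. We next ask how much of the gain survives a margin requirement. Let $f^*$ be a random permutation of $[N]$ and let $d_e=d_u=d$. We say that $W$ stores $f^*$ \emph{with margin $\gamma$} if $\|e_x\|\le1$, $\|u_y\|\le1$, $\|W\|_F\le\sqrt N$, and
\[
(u_{f^*(x)}-u_y)^\top We_x\ge\gamma\qquad\text{for all }x\text{ and all }y\ne f^*(x).
\]
In this normalization, the Hebbian matrix $\sum_xu_{f^*(x)}e_x^\top$ with orthonormal embeddings has margin one.

\begin{theorem}\label{thm:margin}
There are absolute constants $C,\gamma_0>0$ such that the following holds as $N\to\infty$. If $1/N\le\gamma\le\gamma_0$ and
\[
d^2\ge\frac{CN\log N}{\log(1/\gamma)},
\]
then there are embeddings for which $f^*$ is stored with margin $\gamma$ with probability $1-o(1)$.
\end{theorem}

\paragraph{Remarks.}
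Consider the perceptron rule. It starts at $W=0$ and adds $(u_{f^*(x)}-u_y)e_x^\top$ whenever a wrong output $y$ scores at least as high as $f^*(x)$. Each update has Frobenius norm at most $2$. By Novikoff's bound \cite{novikoff}, the rule stores $f^*$ after at most $4N/\gamma^2$ updates. For every constant $K$ there are therefore embeddings with $d^2\le N\log N/K$ on which training succeeds after $O_K(1)$ updates per fact on average. With Gaussian embeddings and $K>1/2$, no solution exists at all \cite{barnfield}. The proof of Theorem~\ref{thm:margin} is in Appendix~\ref{app:margin}.

\section{Lower Bounds}\label{sec:LB}

We now show that these constructions are optimal. The proofs are in Appendix~\ref{app:LB}.

\paragraph{Associative Memories.}
The following bound makes no assumption on the embeddings, the precision or the margin.

\begin{theorem}\label{thm:converse}
There is an absolute constant $C$ with the following property. Fix any embeddings with $\min(d_u,M)\ge2$, and let $f^*$ be random. With probability at least $1-8e^{-N}$, no $W\in\R^{d_u\times d_e}$ recalls more than
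\[
\frac{d_ed_u}{2}+\frac{CN}{\log\min(d_u,M)}
\]
inputs.
\end{theorem}

The constant $1/2$ cannot follow from the number of linear parameters alone. Indeed, the scores $2y\,\theta_x-y^2\theta_0$ are linear in the $N+1$ parameters $\theta_0,\dots,\theta_N$ and realize every $f^*$. A proof must use the fact that the parameters form a matrix.

Taking $u_y=\delta_y$ gives a many-class counterpart of Cover's theorem \cite{cover}. A binary linear classifier fits two random labels per weight. A linear classifier with many classes fits at most $1/2+o(1)$ labels per weight, whatever its features are.

\paragraph{Proof Sketch.}
Draw $q$ random outputs, which we call \emph{pivots}, with $1\ll q\ll\min(d_u,M)$. The scores of the pivots depend on only $qd_e$ linear functions of $W$. We can therefore afford a union bound over the identity of the best pivot for every input; this is where the matrix structure enters. Next, hide each $f^*(x)$ in a list of $q$ random outputs. Typically only $O(N)$ of the $Nq$ list entries beat their best pivot, and these entries are cut off by a halfspace in $\R^P$, where $P=d_ed_u$. The upper bound theorem implies that there are only $e^{O(N)}q^{P/2}$ such small sets, compared with about $q^P$ sets of unrestricted size. A given small set contains $a$ of the hidden answers with probability at most $e^{O(N)}q^{-a}$. Hence $a\le P/2+O(N/\log q)$.

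\begin{corollary}\label{cor:sharp}
Under Assumption~\ref{as:shape}, fix $\varepsilon>0$ and suppose that
\[
d_ed_u\le(1-\varepsilon)N\max\{2,(\log_2M)/b\}.
\]
For any embeddings and any fixed set of $2^b$ real numbers, the probability that a matrix with entries in this set stores a random $f^*$ tends to zero.
\end{corollary}

Theorems~\ref{thm:real}, \ref{thm:bits} and \ref{thm:converse} together with Corollary~\ref{cor:sharp} give \eqref{eq:law}. Since Theorem~\ref{thm:converse} also controls partial recall, it yields a scaling law with an exact constant. Let the \emph{error} of $W$ be the probability that it fails to recall a query $x$ drawn from a distribution $p$ on $[N]$.

\begin{corollary}\label{cor:scaling}
Let $p(x)\propto x^{-\alpha}$ with $\alpha>1$, and let $d$, $N/d^2$ and $M/d$ tend to infinity. For any embeddings and random $f^*$, with probability $1-o(1)$ every real $d\times d$ matrix has error at least
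\[
(1-o(1))\,\frac{(d^2/2)^{1-\alpha}}{(\alpha-1)\zeta(\alpha)}.
\]
The embeddings of Theorem~\ref{thm:real} attain this value up to a factor $1+o(1)$.
\end{corollary}

\paragraph{Factual Recall and Margins.}
The results of Sections~\ref{sec:task} and \ref{sec:margin} have the following converses.

\begin{theorem}\label{thm:others}
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:attn}, let $d^2\le(1-\varepsilon)\max\{2,\kappa\}SR$. For any $\varphi$ and $W_{KQ}$, the probability that some $b$-bit $W_{OV}$ solves the task is $o(1)$. The same holds for real $W_{OV}$, with $\kappa=0$.
\item[(b)] In the setting of Theorem~\ref{thm:margin}, let $\gamma$ be smaller than a suitable absolute constant and let $d^2\le N\log N/(4\log(1/\gamma))$. For any embeddings, the probability that $f^*$ can be stored with margin $\gamma$ is $o(1)$.
\end{enumerate}
\end{theorem}

\section{Discussion}

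A linear associative memory has two limits that no embedding can remove. Each fact needs two weights, and each bit of information needs one bit of storage. Outside the window $b\asymp\log M$, the larger of the two is the exact cost. The logarithm in the Gaussian threshold is thus a property of the embeddings, and it disappears when they are suitably correlated.

Several questions remain. We determine the threshold for $b\asymp\log M$ only up to a constant factor. The $o(1)$ term in Theorem~\ref{thm:bits} decays slowly for small $b$, so that result does not describe models of practical size. Our converse for attention fixes the key--query matrix in advance. Finally, we do not know whether embeddings trained to serve many unrelated memories develop the clustered structure used here.

\appendix

\section{Proofs for Section~\ref{sec:AM}}\label{app:AM}

We prove Theorem~\ref{thm:bits}, using the output embeddings \eqref{eq:u}. Throughout, $N$ is large and implicit constants may depend on $c$.

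\subsection{Preliminaries}

A \emph{scheme} is a list of functions $\psi_i:[N]\to\R$ and positive integers $Q_i$, chosen before $f^*$. It \emph{realizes} the functions $\sum_iv_i\psi_i$ with integer coefficients $|v_i|\le Q_i$. We say that coefficient $i$ has $\log_2(2Q_i+1)$ bits. The \emph{cost} of the scheme is $\sum_in_i$, where $n_i=\lceil b^{-1}\log_2(2Q_i+1)\rceil$.

Given a scheme, define
\[
e_x=\Big(1,\ -\sum_iQ_i\psi_i(x),\ \big(2^{bj}\psi_i(x)\big)_{i,\ 0\le j<n_i}\Big).
\]
The row consisting of $0$, $1$ and the base-$2^b$ digits of the numbers $v_i+Q_i$ computes $\sum_iv_i\psi_i(x)$. The row $(1,0,\dots,0)$ computes $1$. By Lemma~\ref{lem:rows}, it suffices to give a scheme that, with probability $1-O(N^{-2})$, realizes a function representing each block. The dimension $d_e$ is then the cost plus two.

Let $\rho=T/M=(1+o(1))/d_u$. Fix a block $J$ and put $\xi_x=\one(x\in A_J)$. In both models of a random $f^*$, we have $\P(X\subseteq A_J)\le\rho^{|X|}$ for every $X\subseteq[N]$. Hence
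\begin{equation}\label{eq:dom}
\E\,\Phi(\xi)\le\Phi(\rho,\dots,\rho)
\end{equation}
for every multilinear polynomial $\Phi$ with nonnegative coefficients.

Both of our schemes have parameters $0<\epsilon\le1$ and $1\le\lambda\le\mathrm{polylog}\,N$. Divide $[N]$ into \emph{buckets} of $\Lambda=\lfloor\lambda/\rho\rfloor$ consecutive inputs, the last of which may be shorter. Since $\rho\to0$ and $N\rho\ge N^c$, there are $(1+o(1))N/(d_u\lambda)$ buckets. Therefore, for $\omega\ge1$,
\begin{equation}\label{eq:cost}
\text{a cost of at most }\omega\lambda\text{ per bucket gives }\quad d_ed_u\le(1+o(1))\,\omega N.
\end{equation}
Put $k=\lfloor(1+\epsilon)\lambda\rfloor$. When a block and a bucket are fixed, $A$ denotes the set of elements of $A_J$ in the bucket. With the product taken over the bucket,
\begin{equation}\label{eq:chernoff}
\one(|A|>k)\le\Phi_0(\xi):=(1+\epsilon)^{-(1+\epsilon)\lambda}\prod_x(1+\epsilon\xi_x),\qquad\Phi_0(\rho,\dots,\rho)\le e^{-\epsilon^2\lambda/3}.
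\end{equation}

\subsection{High Precision}

Let $1/\log N\le\epsilon\le1$ and $\lambda=12\epsilon^{-2}\log N$. Give the inputs of a bucket distinct labels $s_x\in\{1/\Lambda,2/\Lambda,\dots,1\}$, and set
\[
\pi(x)=\prod_{a\in A\setminus\{x\}}|s_x-s_a|.
\]
By \eqref{eq:dom}, with $a$ now ranging over the bucket,
\[
\E\,\pi(x)^{-1/2}=\E\prod_{a\ne x}\Big(1+\xi_a\big(|s_x-s_a|^{-1/2}-1\big)\Big)\le\exp\Big(2\rho\sum_{i=1}^{\Lambda}\sqrt{\Lambda/i}\Big)\le e^{4\lambda}.
\]
Thus $\P(\pi(x)<e^{-10\lambda})\le e^{-\lambda}\le N^{-12}$. Also $\P(|A|>k)\le N^{-4}$ by \eqref{eq:chernoff}. With probability $1-O(N^{-2})$, we therefore have $|A|\le k$ and $\pi(x)\ge e^{-10\lambda}$ for all blocks, buckets and inputs.

On this event, the Lagrange polynomials $\cL_a$ for the nodes $(s_a)_{a\in A}$ are bounded by $e^{10\lambda}$ on $[0,1]$. Their coefficients are bounded by $2^ke^{10\lambda}$. The polynomial
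\[
\sum_{a\in A}g(a)\cL_a(s)-2kTe^{30\lambda}\prod_{a\in A}(s-s_a)^2
\]
equals $g(a)$ at $s_a$ for $a\in A$. At every other label it is at most $-kTe^{10\lambda}\le-1$. Its degree is at most $2k$, and its coefficients have size $e^{O(\lambda)}$ because $\log T=O(\log N)$. Rounding the coefficients to multiples of $1/(4k+2)$ changes its values on $[0,1]$ by at most $1/4$.

We may thus use, for each bucket, the functions $s_x^j/(4k+2)$ with $0\le j\le2k$, extended by zero outside the bucket. Each coefficient has at most $C_0\epsilon^{-2}\log_2M$ bits, where $C_0=C_0(c)$.

Suppose that $\kappa\le1/C_0$, and take $\epsilon=\max\{\sqrt{C_0\kappa},1/\log N\}$. Every coefficient then fits in one weight, so the cost per bucket is
\[
2k+1\le\big(2+2\sqrt{C_0\kappa}+o(1)\big)\lambda.
\]
By \eqref{eq:cost}, this proves Theorem~\ref{thm:bits} for $\kappa\le1/C_0$.

\subsection{Low Precision}

Now suppose that $\kappa>1/C_0$. Set
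\[
\ell=\lceil\log_2N\rceil,\quad\lambda=\ell^{1/3},\quad\epsilon=\ell^{-1/9},\quad K=\ell^8,\quad m=\lceil\sqrt\kappa\rceil,\quad q=\lceil\Lambda^{1/m}\rceil.
\]
Note that $m=O(\sqrt\ell)$. Give $x$ the color $\chi_x=1+(x\bmod K)$, and give the inputs of each bucket distinct addresses $s_x\in[q]^m$. We represent block $J$ by a sum $\hmain+\hres$.

\paragraph{Step 1: Few inputs are exceptional.}
Call a bucket \emph{bad} for $J$ if $|A|>k$ or two elements of $A$ have the same color, and \emph{good} otherwise. The indicator that a bucket is bad is at most
\[
\Phi(\xi)=\Phi_0(\xi)+\sum_{x<x':\ \chi_x=\chi_{x'}}\xi_x\xi_{x'},
\]
where the sum is over pairs in the bucket and has at most $\Lambda^2/K$ terms. Hence
\[
\Phi(\rho,\dots,\rho)\le e^{-\ell^{1/9}/3}+\lambda^2/K\le\ell^{-7}.
\]
Collect the buckets into \emph{groups} of $\ell^7$, the last of which may be smaller. A product of the polynomials $\Phi$ over distinct buckets is multilinear. By \eqref{eq:dom}, a group contains at least $\ell$ bad buckets with probability at most $\binom{\ell^7}{\ell}\ell^{-7\ell}\le1/\ell!$. Similarly, a bucket has $|A|\ge\ell$ with probability at most $\lambda^\ell/\ell!$. Both bounds are smaller than any fixed power of $1/N$.

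Call an element of $A_J$ \emph{exceptional} if its bucket is bad. With probability $1-O(N^{-2})$, for every $J$, each group contains at most $\ell^2$ exceptional inputs. We work on this event.

\paragraph{Step 2: The reserve.}
Choose a prime $\nu\in[4\ell^3,8\ell^3]$. Let $\Gamma_x\subset\mathbb F_\nu^2$ be the graph of the polynomial whose coefficients are the $\ell$ binary digits of $x-1$. Then $|\Gamma_x|=\nu$, and $|\Gamma_x\cap\Gamma_{x'}|<\ell$ for $x\ne x'$. For each group and each $z\in\mathbb F_\nu^2$, include in the scheme the function $\one(z\in\Gamma_x)/(\nu-\ell^3)$, restricted to that group, with range $Q=2T$.

For each exceptional $a$, select $\nu-\ell^3$ points of $\Gamma_a$ that lie on the graph of no other exceptional input in its group. Give these points the coefficient $g(a)+T$, and give all remaining points the coefficient zero. The graph of a non-exceptional input contains at most $\ell^3$ selected points of its group, and $2T\ell^3/(\nu-\ell^3)\le T$. The resulting function therefore satisfies
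\begin{equation}\label{eq:res}
\hres(a)=g(a)+T\quad\text{for exceptional }a,\qquad0\le\hres(x)\le T\quad\text{for all other }x.
\end{equation}
The cost is $O(\nu^2\ell)=O(\ell^7)$ per group. There are many more than $\ell^7$ buckets, so this is $O(1)$ per bucket on average.

\paragraph{Step 3: The main term.}
On a good bucket we use
\begin{equation}\label{eq:main}
\hmain(x)=6T\Big(2\langle\theta(\chi_x),s_x\rangle-\|s_x\|^2\Big)+\theta_0(\chi_x)-L\prod_{a\in A}(\chi_x-\chi_a)^2.
\end{equation}
Here $\theta=(\theta_1,\dots,\theta_m)$ and $\theta_0$ are polynomials of degree less than $k$, supplied by Lemma~\ref{lem:interp}. First choose $\theta$ so that $\|\theta(\chi_a)-s_a\|_\infty\le1/4$ for $a\in A$. The values to be interpolated are at most $q$. Then choose $\theta_0$ so that
\[
|\hmain(a)+\hres(a)-g(a)|\le\tfrac14\qquad\text{for }a\in A.
\]
The values to be interpolated now have size $O(Tmq^2)$. By \eqref{eq:res}, $\hmain(a)\le T+1/4$.

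We claim that $\hmain(x)\le-T$ for every $x\notin A$ in the bucket. Suppose first that $\chi_x=\chi_a$ for some $a\in A$. The vector $\Delta=s_x-s_a$ is nonzero and has integer entries, so
\begin{align*}
\hmain(a)-\hmain(x)&=6T\Big(\|\Delta\|^2+2\langle\Delta,s_a-\theta(\chi_a)\rangle\Big)\\
&\ge6T\Big(\|\Delta\|^2-\tfrac12\|\Delta\|_1\Big)\ge3T.
\end{align*}
This proves the claim for such $x$. For any other $x\notin A$, the product in \eqref{eq:main} is at least one. The first two terms of \eqref{eq:main} are bounded in terms of the parameters of the scheme alone. A sufficiently large $L$, chosen before $f^*$, therefore proves the claim.

On a bad bucket we set $\theta_0\equiv-T$ and set all other coefficients to zero, including that of $\|s_x\|^2$. Thus $\hmain\equiv-T$ there. By \eqref{eq:res}, the sum $\hmain+\hres$ represents block $J$.

\paragraph{Step 4: The cost.}
Expand \eqref{eq:main} in powers of $\chi_x$, and absorb the fixed factors $6T$, $L$ and $1/(2kK^k)$ into the functions $\psi_i$. Each bucket uses the following integer coefficients.
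\begin{center}
\begin{tabular}{lll}
Term & Coefficients & Bits per coefficient\\\hline
$\theta_1,\dots,\theta_m$ & $mk$ & $\log_2q+O(k\log K)$\\
$\theta_0$ & $k$ & $\log_2T+2\log_2q+O(k\log K)$\\
the product & $2k+1$ & $O(k\log K)$\\
$\|s_x\|^2$ & $1$ & $O(1)$
\end{tabular}
\end{center}
We have $\log_2q\le1+m^{-1}\log_2\Lambda$ and $\Lambda T\le\lambda M$. The number of bits per bucket is therefore at most
\[
k\Big[\Big(1+\frac2m\Big)\log_2M+O(mk\log K)\Big].
\]
Here $mk\log K=O(\ell^{5/6}\log\ell)=o(\log M)$. Rounding each coefficient up to a whole number of weights adds $O(mk)$ to the cost. Including the reserve, the cost per bucket is at most
\[
k\big[(1+o(1))\kappa+2\kappa/m+O(m)\big]+O(1)\le\lambda\big[(1+o(1))\kappa+O(\sqrt\kappa)\big],
\]
where we used $\kappa>1/C_0$. By \eqref{eq:cost}, this completes the proof of Theorem~\ref{thm:bits}.\qed

\section{Proofs for Section~\ref{sec:task}}\label{app:task}

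\begin{proof}[Proof of Theorem~\ref{thm:attn}]
Extra coordinates can be set to zero, so let $d$ be the smallest integer satisfying the hypothesis. Then $S^{c/2}\le d/R=O(\sqrt{S\log S})$. Put $d_0=d-R-1$ and $d_u=\lfloor d_0/R\rfloor$, so that $d_0d_u=(1-o(1))d^2/R$. Assumption~\ref{as:shape} holds for $(N,M)=(S,D)$ with the constant $c/2$.

Theorem~\ref{thm:bits} gives embeddings $e_s$ and $u_a$ with $d_e\le d_0$, and we pad so that $d_e=d_0$. With probability $1-O(R/S^2)$, for every $r$ there is a $b$-bit matrix $W_r\in\R^{d_u\times d_0}$ that stores $s\mapsto a^*(s,r)$. Stack these matrices and add zero rows to form $\bar W\in\R^{d_0\times d_0}$. For $a\in\cA_r$, let $\bar u_a\in\R^{d_0}$ equal $u_a$ on the rows of $W_r$ and zero elsewhere. In $\R^{d_0}\times\R^R\times\R$, set
\[
\varphi(s)=(e_s,0,0),\qquad\varphi(r)=(0,\delta_r,0),\qquad\varphi(a)=(\bar u_a,L\delta_r,0)\quad\text{for }a\in\cA_r.
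\]
Embed the noise tokens and $\mathrm{EOS}$ along the last coordinate. Take $W_{KQ}=0$ and $W_{OV}=\mathrm{diag}(\bar W,I_R,0)$.

On a prompt containing $s$ and $r$, the output is a positive multiple of $(\bar We_s,\delta_r,0)$. Up to this multiple, an answer $a\in\cA_r$ has score $L+u_a^\top W_re_s$. The scores of all other tokens do not involve $L$. There are finitely many $b$-bit matrices, so one sufficiently large $L$, chosen in advance, forces the maximizer to lie in $\cA_r$. The maximizer is then $a^*(s,r)$.
\end{proof}

\section{Proofs for Section~\ref{sec:margin}}\label{app:margin}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
We show that for $1\le\beta\le\log N$, a margin of $e^{-C_2\beta}$ is attainable with $d^2=O(N\log N/\beta)$, where $C_2\ge1$ is an absolute constant. The theorem follows by taking $\beta=\log(1/\gamma)/C_2$ and $\gamma_0=e^{-C_2}$. We fix the permutation $f^*$ and draw the embeddings from a distribution that does not depend on it. Averaging over $f^*$ then gives one fixed choice of embeddings.

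\paragraph{Step 1: Two hash tables.}
Set
\begin{gather*}
k=\lceil\log_2(8\beta)\rceil,\qquad K=\lceil8\beta k^2\rceil,\qquad m=1+\lceil(\log N)/\beta\rceil,\qquad\eta=\tfrac12e^{-2\beta},\\
\mu=m+1,\qquad\nu=2k+1,\qquad n=\Big\lceil\sqrt{6N/(k\mu\nu)}\Big\rceil.
\end{gather*}
A maximal $e^{-\beta}$-separated subset of the unit ball of $\R^{m-1}$ has at least $e^{\beta(m-1)}\ge N$ points. Lifting it to the upper hemisphere gives unit vectors $\alpha_1,\dots,\alpha_N\in\R^m$ whose pairwise inner products are at most $1-\eta$.

Draw independent uniform values $\chi_x\in[K]$, $i_1(x)\in[n]$, $i_2(x)\in[n\mu]$ and $j_1(y)\in[n\mu\nu]$. Let $j_2(y)\in[n\nu]$ be congruent to $j_1(y)$ modulo $n\nu$. In table $\tau\in\{1,2\}$, the \emph{slot} of a pair $(x,y)$ is $(j_\tau(y),i_\tau(x))$. An input $x$ \emph{occupies} the slot of $(x,f^*(x))$. Each table has $n^2\mu\nu$ slots, a number between $6N/k$ and $24N/k$.

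A slot is \emph{bad} if it has more than $k$ occupants, or two occupants with the same color $\chi$. Let $B$ be the set of inputs that occupy a bad slot in either table. The tuples $(\chi_x,i_1(x),i_2(x),j_1(f^*(x)))$ are independent across $x$. Therefore
\[
\P(x\in B)\le2\Big[\binom Nk\Big(\frac k{6N}\Big)^k+\frac{k^2}K\Big]\le2\Big[2^{-k}+\frac1{8\beta}\Big]\le\frac1{2\beta}.
\]
Adding or removing $x$ changes the status of a slot only if the slot is good without $x$, in which case it has at most $k$ other occupants. Changing one tuple thus changes $|B|$ by at most $4k+1$. By McDiarmid's inequality, $|B|\le N/\beta$ with probability $1-o(1)$.

\paragraph{Step 2: The scores.}
Let $v_x=(1,\chi_x,\dots,\chi_x^{2k})$, and define vectors of dimension $n\mu\nu$ by
\begin{align*}
e_x^1&=\delta_{i_1(x)}\otimes v_x\otimes(\alpha_x,1),&u_y^1&=\delta_{j_1(y)},\\
e_x^2&=\delta_{i_2(x)}\otimes v_x,&u_y^2&=\delta_{j_2(y)}\otimes(\alpha_y,1).
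\end{align*}
The score $\sigma_\tau(x,y)=(u_y^\tau)^\top W_\tau e_x^\tau$ depends only on the submatrix of $W_\tau$ that belongs to the slot of $(x,y)$. Consider a good slot with set of occupants $A$. Let $\cL_a$ be the Lagrange polynomials for the nodes $(\chi_a)_{a\in A}$, and let $\Pi(z)=kK^k\prod_{a\in A}(z-\chi_a)^2$. Choose the submatrix so that, in the respective table,
\begin{align*}
\sigma_1(x,y)&=\sum_{a\in A}\cL_a(\chi_x)\langle\alpha_a,\alpha_x\rangle-\Pi(\chi_x),\\
\sigma_2(x,y)&=\sum_{a\in A}\cL_a(\chi_x)\langle\alpha_{f^*(a)},\alpha_y\rangle-\Pi(\chi_x).
\end{align*}
On bad slots set $\sigma_1\equiv1-\eta/2$ and $\sigma_2\equiv1$.

By Lemma~\ref{lem:interp}, the score in a good slot is at most zero if no occupant has the color $\chi_x$. Hence in a good slot of table 1, $\sigma_1(x,y)=1$ if $x$ occupies the slot, and $\sigma_1(x,y)\le1-\eta$ otherwise. Also $\sigma_2(x,y)\le1=\sigma_2(x,f^*(x))$ for all $x$ and $y$. It follows that $f^*(x)$ maximizes both $\sigma_1(x,\cdot)$ and $\sigma_2(x,\cdot)$ for every $x$, possibly with ties.

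Now let $x\notin B$ and $y\ne f^*(x)$. If $j_1(y)\ne j_1(f^*(x))$, then $\sigma_1(x,y)\le1-\eta/2$. Otherwise $(x,y)$ lies in the good slot of table 2 that $x$ occupies, and $\sigma_2(x,y)=\langle\alpha_{f^*(x)},\alpha_y\rangle\le1-\eta$. So for $x\notin B$, the correct output wins in $\sigma_1+\sigma_2$ by at least $\eta/2$.

\paragraph{Step 3: Breaking ties.}
Let $\sigma_3$ be the score of the Hebbian memory $W_3$ for $B$ from Lemma~\ref{lem:hebb}. We use fresh embeddings $e_x^3,u_y^3$ of dimension $d_3=\lceil\sqrt{C_1N\log N/\beta}\rceil$. Concatenate the three embeddings and take $W=\mathrm{diag}(W_1,W_2,\frac\eta2W_3)$. For $x\in B$, the last block creates a gap of at least $\eta/4$. For $x\notin B$, it reduces the gap by at most $\eta/4$. Every gap is therefore at least $\eta/4$.

All embeddings have norm at most $K^{O(k)}$. By Lemma~\ref{lem:interp}, the submatrix of each of the $O(N)$ slots has Frobenius norm at most $K^{O(k)}$. Moreover,
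\[
\|W_3\|_F^2=\sum_{a\in B}\sigma_3(a,f^*(a))\le\tfrac54N.
\]
After rescaling, the margin is at least $\eta K^{-O(k)}\ge e^{-C_2\beta}$, since $k\log K=O(\log^2(2\beta))=O(\beta)$. Finally, $d=2n\mu\nu+d_3$ and $(n\mu\nu)^2\le24N\mu\nu/k=O(Nm)$. Hence $d^2=O(N\log N/\beta)$.
\end{proof}

\section{Proofs for Section~\ref{sec:LB}}\label{app:LB}

\subsection{Associative Memories}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $P=d_ed_u$ and $q=\lfloor\sqrt{\min(d_u,M)}\rfloor$. The claim is vacuous if $P\ge2N$. For large $C$, it is also vacuous if $\min(d_u,M)$ is below an absolute constant. We may therefore assume that
\begin{equation}\label{eq:q}
P<2N,\qquad q\ge3,\qquad qd_e\log(2q^2)\le P/4.
\end{equation}
Let $a=\lceil P/2+14N/\log q\rceil$, and let $\mathcal E$ be the event that some $W$ recalls at least $a+4qN/M$ inputs. Since $d_u<2N$ and $q\le\sqrt M$, this number is $P/2+O(N/\log\min(d_u,M))$. It suffices to bound $\P(\mathcal E)$. We first treat a uniformly random function.

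\paragraph{Step 1: Hiding the answers.}
Draw list entries $y_{x,i}$ for $(x,i)\in[N]\times[q]$, and pivots $z_1,\dots,z_q$, uniformly from $[M]$. Draw indices $i_x$ uniformly from $[q]$. All of these variables are independent. Then $f^*(x)=y_{x,i_x}$ is a uniformly random function. For a matrix $W$, define
\[
H(W)=\Big\{(x,i):\ u_{y_{x,i}}^\top We_x>\max_{j\le q}u_{z_j}^\top We_x\Big\}.
\]
Let $\mathcal F$ be the event that some $W$ satisfies both $|H(W)|\le4N$ and $(x,i_x)\in H(W)$ for at least $a$ inputs $x$. We claim that $\P(\mathcal E)\le4\P(\mathcal F)$.

Condition on the indices $i_x$ and on a value of $f^*$ for which $\mathcal E$ holds, and fix a witness $W$. The pivots and the entries $y_{x,i}$ with $i\ne i_x$ are still independent and uniform. By exchangeability, such an entry strictly beats all $q$ pivots with probability at most $1/(q+1)$. Hence $\E|H(W)|\le2N$, and $|H(W)|>4N$ has probability at most $1/2$.

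The number of inputs $x$ for which $f^*(x)$ is a pivot has mean at most $qN/M$. It exceeds $4qN/M$ with probability at most $1/4$. Every other recalled input satisfies $(x,i_x)\in H(W)$. So $\mathcal F$ has conditional probability at least $1/4$, which proves the claim.

\paragraph{Step 2: Counting the sets $H(W)$.}
Now condition instead on all list entries and pivots. Let $j_W(x)$ be the smallest index of a pivot with the highest score on $x$. Put $w_j=W^\top u_{z_j}$. The map $j_W$ is determined by the set of triples $(x,j,j')$ with $\langle w_j-w_{j'},e_x\rangle>0$. These are $Nq^2$ homogeneous linear inequalities in $(w_1,\dots,w_q)\in\R^{qd_e}$. By the Sauer--Shelah lemma and \eqref{eq:q}, the number of possible maps $j_W$ is at most
\[
\sum_{i\le qd_e}\binom{Nq^2}{i}\le(2q^2)^{qd_e}\Big(1+\frac1{2q^2}\Big)^{Nq^2}\le e^N.
\]
For a fixed map $j_W=j$, we have
\[
H(W)=\Big\{(x,i):\ \big\langle W,\ (u_{y_{x,i}}-u_{z_{j(x)}})e_x^\top\big\rangle>0\Big\}.
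\]
This set is cut by an open halfspace from $Nq>P$ fixed points of $\R^P$. By Lemma~\ref{lem:ksets}, the number of such sets of size at most $4N$ is at most
\[
2^{2P+4N+1}\binom{Nq}{\lfloor P/2\rfloor}\le2^{8N+1}e^Nq^{P/2}.
\]
Here we used $\binom{Nq}{h}\le q^hN^h/h!\le q^he^N$.

\paragraph{Step 3: The union bound.}
The indices $i_x$ are independent of the family counted in Step 2. Fix a set $H$ in this family, and let $H_x=\{i:(x,i)\in H\}$. The probability that $i_x\in H_x$ for at least $a$ inputs is at most
\[
\sum_{X\subseteq[N],\ |X|=a}\ \prod_{x\in X}\frac{|H_x|}q\le q^{-a}\frac{|H|^a}{a!}\le q^{-a}e^{4N}.
\]
Combining the three steps,
\[
\P(\mathcal E)\le8\cdot2^{8N}e^{6N}q^{P/2-a}\le8e^{(8\log2+6-14)N}\le8e^{-2N}.
\]
A uniform injection is a uniform function conditioned on being injective. For $M\ge N$ this event has probability $\prod_{i<N}(1-i/M)\ge N!/N^N\ge e^{-N}$. In that model we therefore have $\P(\mathcal E)\le8e^{-N}$.
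\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
If the maximum equals $2$, apply Theorem~\ref{thm:converse}. Otherwise there are $2^{bd_ed_u}\le M^{(1-\varepsilon)N}$ matrices. Each stores at most one function, and each function has probability at most $e^NM^{-N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scaling}]
Fix an integer $L$ and apply Theorem~\ref{thm:converse} to the first $Ld^2$ inputs. With probability $1-o(1)$, no matrix recalls more than $(1/2+o(1))d^2$ of them. Since $p$ is decreasing, the error is at least
\[
(1-o(1))\,\frac{(d^2/2)^{1-\alpha}-(Ld^2)^{1-\alpha}}{(\alpha-1)\zeta(\alpha)}.
\]
Letting $L\to\infty$ gives the lower bound.

For the upper bound, fix $\varepsilon>0$ and keep the first $\lfloor(1-\varepsilon)d^2/2\rfloor$ inputs. The number of these in any one set $A_J$ has mean at most $(1-\varepsilon+o(1))d/2$. By the Chernoff bound, which applies by \eqref{eq:dom}, it exceeds $(d-1)/2$ with probability $e^{-\Omega(d)}$. After a union bound over $J$, Theorem~\ref{thm:real} stores all of these facts. Now let $\varepsilon\to0$.
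\end{proof}

\subsection{Factual Recall and Margins}

\begin{proof}[Proof of Theorem~\ref{thm:others}]
(a) If $\kappa\ge2$, there are at most $D^{(1-\varepsilon)SR}$ matrices. Each solves the task for at most one of the $D^{SR}$ equally likely tables $a^*$.

Otherwise we allow real weights. We may take $\varepsilon\le1/4$ and pad with zeros so that $SR\le d^2\le(2-2\varepsilon)SR$. Fix one prompt for each pair $x=(s,r)$, and let $e_x$ be the vector to which $W_{OV}$ is applied on that prompt. This vector does not depend on $a^*$. A solution is therefore a linear memory for $N=SR$ inputs, in which the answer to $(s,r)$ is uniform on $\cA_r$.

Repeat the proof of Theorem~\ref{thm:converse} with $M=D$ and $q=\lfloor S^{c/4}\rfloor$. Draw the list of $(s,r)$ from $\cA_r$, and compare it with a set of $q$ pivots drawn from $\cA_r$, one set for each relation. The only change is that the map $j_W$ in Step 2 now depends on $Rqd$ variables. The last condition of \eqref{eq:q} becomes $Rqd\log(2q^2)\le d^2/4$, which holds because $d/R\ge S^{c/2}$. So with probability $1-o(1)$, at most $d^2/2+o(N)<N$ facts are recalled.

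(b) Put $P=d^2$ and $\beta=N\log N/P\ge4\log(1/\gamma)$. Suppose that $W$ stores $f^*$ with margin $\gamma$. Round its entries independently and without bias to adjacent multiples of $\tau=\gamma/\sqrt{6\log N}$. By Hoeffding's inequality, each of the fewer than $N^2$ score gaps drops by $\gamma$ or more with probability at most $e^{-\gamma^2/(2\tau^2)}=N^{-3}$. Hence $f^*$ is stored by an integer matrix of Frobenius norm at most $\sqrt N/\tau+\sqrt P$.

A ball of radius $r$ in $\R^P$ has volume at most $(2\pi er^2/P)^{P/2}$. Placing a unit cube around each integer point, we see that the number of such matrices is at most
\[
\big(11\sqrt\beta/\gamma+7\big)^P\le\big(11\sqrt\beta\,e^{\beta/4}+7\big)^P\le e^{\beta P/2}=N^{N/2},
\]
provided that $\gamma$ is small enough. This is $o(N!)$.
\end{proof}

\section{Technical Lemmas}

The upper bound theorem \cite{mcmullen} states that a $P$-dimensional polytope with $v$ vertices has at most
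\[
\binom{v-\lceil P/2\rceil}{\lfloor P/2\rfloor}+\binom{v-\lfloor P/2\rfloor-1}{\lceil P/2\rceil-1}\le2\binom v{\lfloor P/2\rfloor}
\]
facets. The next lemma is the argument of Clarkson and Shor \cite{cs}, with the dependence on the dimension made explicit.

\begin{lemma}\label{lem:ksets}
Consider $n>P\ge2$ labeled points in $\R^P$, not necessarily distinct. At most $2^{2P+k+1}\binom n{\lfloor P/2\rfloor}$ subsets of size at most $k$ are cut off by open halfspaces.
\end{lemma}
\begin{proof}
For each of the finitely many subsets, choose a defining hyperplane that contains none of the points. A small perturbation then puts the points in general position and preserves all of these subsets.

Let $H$ be one of them. The affine functions that are nonnegative on $H$ and nonpositive on the other points form a nonzero pointed polyhedral cone in $\R^{P+1}$. A function $\phi$ on an extreme ray vanishes at exactly $P$ points, and $\{\phi>0\}\subseteq H\subseteq\{\phi\ge0\}$. The number of subsets is thus at most $2^PZ$, where $Z$ counts the oriented hyperplanes through $P$ points with at most $k$ points on the positive side.

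Keep each point independently with probability $1/2$. Say that such a hyperplane \emph{survives} if its $P$ points are kept and no point on its positive side is kept. This has probability at least $2^{-P-k}$. If more than $P$ points are kept, the survivors support distinct facets of their convex hull. Otherwise there are at most two survivors. Taking expectations gives $2^{-P-k}Z\le2\binom n{\lfloor P/2\rfloor}$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $K\ge2$, and consider at most $k$ distinct nodes in $[K]$. Each Lagrange polynomial has coefficients bounded by $(K+1)^k$, and is bounded by $K^k$ on $[K]$. Given values at the nodes that are bounded by $V\ge1$, there are integers $|v_j|\le VK^{O(k)}$ such that $\sum_{j<k}v_jz^j/(2kK^k)$ is within $1/4$ of these values at the nodes.
\end{lemma}
\begin{proof}
A Lagrange polynomial is a product of fewer than $k$ factors $z-z'$ with $z'\in[K]$, divided by a nonzero integer. This gives the first two bounds. The exact interpolant has coefficients bounded by $kV(K+1)^k$. Rounding them to multiples of $1/(2kK^k)$ changes its values on $[K]$ by at most $1/4$.
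\end{proof}

The last lemma is the standard estimate for Hebbian memories; compare \cite{barnfield,nlb}.

\begin{lemma}\label{lem:hebb}
There is an absolute constant $C_1$ with the following property. Fix a permutation $f^*$ of $[N]$ and a set $B\subseteq[N]$. Let the $e_x$ and $u_y$ be independent uniform unit vectors in $\R^d$, where $d^2\ge C_1|B|\log N$ and $d\ge C_1\log N$. With probability $1-O(1/N)$, the matrix $W=\sum_{a\in B}u_{f^*(a)}e_a^\top$ satisfies
\[
\big|u_y^\top We_x-\one(x\in B,\ y=f^*(x))\big|\le\tfrac14\qquad\text{for all }x,y.
\]
\end{lemma}
\begin{proof}
Condition on $e_x$ and $u_y$, and write the score as $\sum_{a\in B}\langle u_y,u_{f^*(a)}\rangle\langle e_a,e_x\rangle$. The terms with $a\ne x$ and $f^*(a)\ne y$ are independent and centered, with subexponential norm $O(1/d)$. By Bernstein's inequality, their sum exceeds $1/8$ in absolute value with probability at most $2\exp(-\Omega(\min\{d^2/|B|,d\}))=O(N^{-3})$.

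If $x\in B$ and $y=f^*(x)$, the one remaining term equals $1$. Otherwise at most two terms remain. Each is an inner product of two independent unit vectors, and exceeds $1/16$ in absolute value with probability $e^{-\Omega(d)}=O(N^{-3})$. A union bound over $(x,y)$ completes the proof.
\end{proof}

\end{document}
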